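# Equilibrium Selection by Hidden Heterogeneity in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the population model of reinforcement learning due to Lahkar and Seymour, each agent carries a mixed strategy, but an observer sees only the mean. We ask which equilibria can be reached from a given mean as the hidden distribution of completely mixed strategies varies. For pure coordination games of any size we answer this exactly for every pure equilibrium: the means from which it can be reached form an explicit open polytope, with the completely mixed equilibrium removed. With $n$ equally good conventions, every convention remains possible from all but an exponentially small fraction of the simplex. For generic symmetric games, some population travels from $p$ in the infinite past to $q$ in the infinite future if and only if $p$ is an equilibrium of the negated game and $q$ is an equilibrium of the game. Hence every edge of the invasion graph is realized. Finally, every generic game with at least three actions has an open set of means from each of which every strict equilibrium can be reached. In a generic game with no completely mixed equilibrium, this holds for all symmetric Nash equilibria.

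Keywords: Reinforcement Learning; Equilibrium Selection; Heterogeneity; Invasion Graph.
JEL classification: C72; C73.

## 1 Introduction

Evolutionary models usually settle the choice among equilibria by appeal to history: one observes how often each action is played and finds the basin of attraction containing that observation. This presumes that action frequencies determine the future. When agents learn from their own experience, they need not. Lahkar and Seymour (2010) study a large population in which every agent adjusts a mixed strategy by the rule of Cross (1973). The state of this population is a distribution over mixed strategies, of which only the mean is visible. They show that the mean determines the outcome in generic $2\times2$ games, and they exhibit a $3\times3$ coordination game in which two populations with the same mean reach different equilibria. The published version (Lahkar and Seymour, 2013) relates selection in such $3\times 3$ games to the initial variance.

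Their example leaves open how much the mean does reveal. We therefore ask: *given the observed mean, which outcomes are consistent with some hidden distribution?* For an equilibrium $q$, let $\mathcal B(q)$ be the set of initial means of populations that converge to $q$. We require almost every agent to start with a completely mixed strategy, so that nobody is barred from an action by assumption.

Our first result identifies the possible origins and destinations of learning. In a generic symmetric game with payoff matrix $U$, there is a population whose mean runs from $p$ to $q$ if and only if $p$ is a Nash equilibrium of $-U$ and $q$ is a Nash equilibrium of $U$ (Theorem 4.2). Applied to the faces of the simplex, this says that the possible connections between rest points are exactly the edges of the *invasion graph* of Hofbauer and Schreiber (2022). Those authors show, for ecological systems, that every connection is an edge. Almaraz et al. (2022) prove the converse for Lotka–Volterra systems with a Volterra–Lyapunov stable matrix. For the classical replicator dynamic the converse is false in general. Once the hidden distribution is allowed to vary, it holds in every generic game, with no stability assumption.

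Our second result shows that the sets $\mathcal B(q)$ overlap. In every generic game with at least three actions, there is an open set of means from each of which *every* strict equilibrium can be reached. If the game is generic and $-U$ has an equilibrium on the boundary, the same is true of every Nash equilibrium, stable or not (Theorem 5.2). Examples show that neither the restriction on the number of actions nor the boundary condition can be dropped.

Our third result computes the basins of the pure equilibria in the class to which the Lahkar–Seymour example belongs. Let $U=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with positive entries, and let $\mu$ be an interior state other than the completely mixed equilibrium. Then convention $k$ can be reached from $\mu$ if and only if

$$\sum_{j\in B}\mu_j<1-\prod_{j\in B}\frac{\lambda_j}{\lambda_j+\lambda_k}\qquad\text{for every non-empty set }B\text{ of other actions}$$

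(Theorem 6.1). With twenty equally good conventions, all twenty remain possible from more than 99.9 per cent of initial means.

That heterogeneity can alter aggregate dynamics is known in several settings. See Hopkins (1999) on the aggregation of learning rules, Zusai (2018) on agents with persistent types, and Bielawski et al. (2025) on chaos in congestion games. Golman and Page (2010) show that different learning rules can have very different basins. Here the game and the learning rule are fixed and common to all agents, and only initial dispositions differ.

The proofs share one method. We first study agents who choose the action with the greatest cumulative payoff plus a personal bias, as in Hannan (1957), and design the biases so that prescribed groups switch at prescribed moments. Such choices can be approximated by mixtures of logit choices, an idea familiar from McFadden and Train (2000), and these mixtures describe populations of reinforcement learners. Approximation over finite horizons is not enough, since the limits we seek may be saddles. We therefore correct the approximation so that both ends of the trajectory are exact.

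Section 2 recalls the model and section 3 develops the method. Sections 4 and 5 treat generic games, and section 6 treats pure coordination games. Section 7 discusses the scope of the results. The correction argument is given in the appendix.

## 2 The Model

### 2.1 Distributional replicator dynamics

Consider a symmetric two-player game with actions $\mathbf n=\{1,\dots,n\}$, $n\ge2$, and payoff matrix $U$. A *state* is a point of the simplex $\Delta$, whose vertices are $e_1,\dots,e_n$. We write $\pi(y)=Uy$ and $y(B)=\sum_{i\in B}y_i$. For $J\subseteq\mathbf n$, let $\mathbb R^J$ be the space of vectors vanishing outside $J$, and $\mathbb R^J_0$ the subspace on which the coordinates sum to zero. The vector of ones is $\mathbf 1$, and $\sigma$ is the logit map, $\sigma_i(y)=e^{y_i}/\sum_je^{y_j}$.

A *population* is a Borel probability measure $P_0$ on $\Delta$ with $P_0(\partial\Delta)=0$. Lahkar and Seymour (2010, sections 5 and 6) solve their replicator continuity equation as follows. An agent who starts at $x$ holds the strategy $\sigma(\ln x+C(t))$ at time $t$, where

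$$\dot C=U\mu_t,\qquad C(0)=0,\qquad \mu_t=\int_\Delta\sigma(\ln x+C(t))\,P_0(dx).\tag{1}$$

We take (1) as the definition of the dynamics. Its right-hand side is smooth and bounded, so solutions exist for all real $t$. The Cross rule needs payoffs in $[0,1]$, but a positive affine change of payoffs only rescales time for $\mu_t$, so we allow any $U$. A point mass $P_0$ gives the classical replicator dynamic.

Let $P_t$ be the distribution of strategies at time $t$. Differentiating its mean $\mu=\mu_t$ gives

$$\dot\mu_i=\sum_j\omega_{ij}(t)\,[\pi_i(\mu)-\pi_j(\mu)],\qquad \omega_{ij}(t)=\int_\Delta x_ix_j\,P_t(dx)>0.\tag{2}$$

The *possible basin* of a state $q$ is

$$\mathcal B(q)=\{\mu_0:\ P_0\text{ is a population with }\mu_t\to q\text{ as }t\to\infty\}.$$

A state is a *rest point* if all actions in its support earn the same payoff. It is a *Nash equilibrium* if these actions are best replies, and an *anti-equilibrium* if they are worst replies. Anti-equilibria are the symmetric equilibria of $-U$, so they always exist (Nash, 1951). A rest point is *quasi-strict* if no unused action earns the same payoff as the used ones. A *strict equilibrium* is a quasi-strict pure Nash equilibrium.

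The following is essentially Proposition 5.3 of Lahkar and Seymour (2010).

**Lemma 2.1** *For any population, a limit of $\mu_t$ as $t\to\infty$ is a Nash equilibrium, and a limit as $t\to-\infty$ is an anti-equilibrium.*

**Proof.** If $\mu_t\to q$ and $\pi_i(q)>\pi_j(q)$, then $C_i-C_j\to\infty$. Dominated convergence in (1) gives $q_j=0$. Reversing time replaces $U$ by $-U$. ■

### 2.2 Generic games

We call $U$ *generic* if it satisfies four conditions.

- **(G1)** For each non-empty $J$, the map $z\mapsto(\pi_i(z))_{i\in J}$ is an isomorphism from $\mathbb R^J_0$ onto $\mathbb R^J$ modulo constants.
- **(G2)** Every rest point is quasi-strict.
- **(G3)** Distinct rest points $p,q$ never have $p_i=q_i>0$.
- **(G4)** For $j\ne k$, the coordinates of $U(e_k-e_j)$ are distinct.

These conditions hold outside the zero sets of finitely many polynomials in the entries of $U$. None of the polynomials vanishes identically. This is clear for (G4), and for (G1)–(G3) it follows by taking $U=\operatorname{diag}(\lambda_i)$ with $\lambda_i=2^{-i}$. Generic games therefore include an open dense set of full measure. The restriction of a generic game to a subset of actions is generic.

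## 3 Threshold Societies

This section introduces an auxiliary model that is easier to steer than (1). It does not assume genericity.

### 3.1 Groups, menus and positions

A *threshold society* consists of finitely many groups $a$, with weights $\alpha_a>0$ summing to one. Each group has a *menu* of actions and a random vector of *biases* $b_i$, one for each action on the menu. Given a score vector $c\in\mathbb R^n$, a member plays the action on her menu that maximizes $b_i+c_i$. Let $F_a(c)\in\Delta$ be the resulting distribution of actions in group $a$. A *history* is a solution of

$$\dot c=U\nu(t),\qquad \nu(t)=\sum_a\alpha_aF_a(c(t)).\tag{3}$$

Menus are built one action at a time. A group begins *fresh*, with a single action whose bias is zero. To *offer* it a new action $k$ relative to an action $j$ on its menu is to set $b_k=b_j-\theta$. The *threshold* $\theta$ is independent of the group's earlier biases. It has a smooth density which, together with its first three derivatives, decays exponentially. The maps $F_a$ are then $C^3$ (see Lemma A.1). A group may be split at any time into smaller groups with the same distribution of biases.

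Offers are steps in a construction, not events in the model. We always choose a new threshold so large that the history built so far would have been the same had the action been available from the start.

A *position* is a history on a compact interval, with all thresholds bounded, which ends as follows. Within each group all members play the same action, and that action leads the rest of the menu by a margin bounded away from zero. The *state* of the position is the final value of $\nu$. A group is *content* at a state $y$ if its current action maximizes $\pi_i(y)$ over its menu. A position is *calm* if every group is content at its state.

The *initial position* at an interior state $\mu$ has one fresh group of weight $\mu_i$ on each action $i$. It is calm.

### 3.2 Moves and releases

**Lemma 3.1 (Move)** *In a calm position with state $\nu$, select some groups. For each selected group $a$, let $j_a$ be its current action and $k_a$ an action not on its menu. Put $\nu'=\nu+\sum_a\alpha_a(e_{k_a}-e_{j_a})$, summing over the selected groups. Suppose that $\pi_{k_a}>\pi_{j_a}$ at both $\nu$ and $\nu'$ for each of them. Then, by offering $k_a$ to group $a$, the history can be prolonged to a position in which each selected group plays $k_a$ and all other groups keep their actions.*

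**Proof.** Let the history end at $t_1$, and put $t_2=t_1+W+\tau$ with $W,\tau>0$. Choose a smooth non-decreasing function $s$ that vanishes up to $t_1+W$ and equals one near $t_2$. Prescribe $\nu(t)=\nu+s(t)(\nu'-\nu)$ on $[t_1,t_2]$, and extend $c$ by $\dot c=U\nu(t)$.

For a selected group, $D=c_{k_a}-c_{j_a}$ has positive derivative on this interval. Hence

$$\Pr\{\theta\le D(t)\}=s(t)\tag{4}$$

defines a threshold with a smooth, compactly supported density. Use it to offer $k_a$ relative to $j_a$. We have $\theta\ge D(t_1+W)$, which tends to infinity with $W$. For large $W$ the past is therefore unchanged.

By calmness, no lead over an old menu item shrinks between $t_1$ and $t_1+W$. If $\tau$ is small, no such lead is exhausted by $t_2$. The only switches are thus from $j_a$ to $k_a$, and by (4) a fraction $s(t)$ of each selected group has made this switch at time $t$. So the prescribed path solves (3). At $t_2$, $D$ lies strictly above the support of $\theta$, so we have a position. ■

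A move may leave some earlier movers discontented. The next lemma deals with them when they are few.

**Lemma 3.2 (Release)** *In a position with state $\nu$, select groups of total weight $\varepsilon$. Suppose that at every state $y$ with $\|y-\nu\|_1\le2\varepsilon$, action $k$ is the unique best reply and every unselected group is content. Then the history can be prolonged to a calm position in which the selected groups play $k$, and the other groups keep their actions and menus.*

**Proof.** Offer $k$ to the selected groups that lack it, with bounded thresholds large enough to leave the past unchanged. Then let (3) run. While the unselected groups keep their actions, the state stays within $2\varepsilon$ of $\nu$, so their leads do not shrink. They therefore keep their actions for ever. It follows that $c_k-c_i\to\infty$ for all $i\ne k$. Since biases are bounded, all selected agents eventually play $k$ with a positive margin. ■

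### 3.3 From thresholds to reinforcement learning

Let $q$ be a state with support $T$. Given another state $w$, define the *losing* and *gaining* actions by

$$L=\{j:w_j>q_j\},\qquad G=\{k:w_k<q_k\}.$$

We say that $w$ is *aligned* with $q$ if $T\subseteq L\cup G$ and $\pi_k(w)>\pi_j(w)$ for all $j\in L$, $k\in G$.

Let $p$ have support $S$. A *gateway* from $p$ to $q$ is a state $w$ with support $S\cup T$ that is aligned with $q$, and for which $w_i$ lies strictly between $p_i$ and $q_i$ for every $i\in S\cup T$.

The following proposition is proved in the appendix.

**Proposition 3.3** *Let $q$ be a quasi-strict Nash equilibrium.*

*(a) Suppose that a calm position with state $w$ can be reached from the initial position at an interior state $\mu$. Suppose that either $q$ is pure and $w=q$, or $w$ is aligned with $q$ and all agents playing losing actions are fresh. Then $\mu\in\mathcal B(q)$.*

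*(b) Suppose that $p$ is a quasi-strict anti-equilibrium and that there is a gateway from $p$ to $q$. Then some population has $\mu_t\to p$ as $t\to-\infty$ and $\mu_t\to q$ as $t\to\infty$.*

**Corollary 3.4** *Let $e_k$ be a strict equilibrium. If a calm position whose unique best reply is $k$ can be reached from the initial position at $\mu$, then $\mu\in\mathcal B(e_k)$.*

**Proof.** By calmness, a group that is not playing $k$ does not have $k$ on its menu. Move all such groups to $k$ by Lemma 3.1, and apply Proposition 3.3(a). ■

## 4 Connections between Rest Points

### 4.1 Origins and destinations

The key observation is that, on the segment from an anti-equilibrium to a Nash equilibrium, the actions that grow earn at least as much as those that decline.

**Lemma 4.1** *In a generic game there is a gateway from every anti-equilibrium $p$ to every Nash equilibrium $q\ne p$. It can be chosen to have a unique best reply, which is a gaining action.*

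**Proof.** Put $L=\{j:p_j>q_j\}$ and $G=\{k:p_k<q_k\}$. By (G3) these sets partition $S\cup T$. An action $j\in L$ is used by $p$, so it is a worst reply to $p$. An action $k\in G$ is used by $q$, so it is a best reply to $q$. Therefore

$$\pi_k(p)\ge\pi_j(p)\quad\text{and}\quad\pi_k(q)\ge\pi_j(q)\qquad(j\in L,\ k\in G).\tag{5}$$

By (G1) there is $z\in\mathbb R_0^{S\cup T}$ with $\pi_k(z)-\pi_j(z)=1$ for all such $j,k$. For $0<s<1$ and sufficiently small $\varepsilon>0$, (5) shows that $w=(1-s)p+sq+\varepsilon z$ is a gateway.

If $s$ is near one, all best replies to $w$ lie in $T$, by (G2). Gateways form an open subset of the face spanned by $S\cup T$, so by (G1) a small perturbation makes the best reply unique. It cannot be a losing action. ■

**Theorem 4.2** *Let $U$ be generic and let $p,q\in\Delta$. There is a population with*

$$\lim_{t\to-\infty}\mu_t=p\qquad\text{and}\qquad\lim_{t\to\infty}\mu_t=q$$

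*if and only if $p$ is an anti-equilibrium and $q$ is a Nash equilibrium.*

**Proof.** Necessity is Lemma 2.1. For sufficiency, if $p=q$ then all actions earn the same payoff at $p$. By (G2) $p$ is interior, and the point mass at $p$ is a stationary population. If $p\ne q$, apply Lemma 4.1 and Proposition 3.3(b). ■

### 4.2 The invasion graph

Following Hofbauer and Schreiber (2022), draw an edge from a rest point $p$ with support $S$ to a different rest point $q$ with support $T$ when

$$\pi_k(p)>p\cdot Up\ \text{ for all }k\in T\setminus S,\qquad \pi_j(q)<q\cdot Uq\ \text{ for all }j\in S\setminus T.\tag{6}$$

Thus the arriving actions can invade $p$, and the departing actions cannot invade $q$. We include the interior rest point, if there is one, among the vertices.

**Corollary 4.3** *Let $p\neq q$ be rest points of a generic game. There is a distribution concentrated on the relative interior of some face of $\Delta$ whose mean runs from $p$ to $q$ if and only if (6) holds.*

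**Proof.** Such a distribution is a population for the game restricted to that face, and the face contains $p$ and $q$. Lemma 2.1 and (G2) then give (6). Conversely, (6) makes $p$ an anti-equilibrium and $q$ a Nash equilibrium of the game restricted to $S\cup T$. Apply Theorem 4.2 to that game. ■

### 4.3 Example

Heterogeneity is essential in these results. Let

$$U=\begin{pmatrix}0&1&-1\\1&0&-3\\-1&4&0\end{pmatrix}.$$

Then $p=(\frac12,\frac12,0)$ is an anti-equilibrium, while $e_3$ and $(\frac12,0,\frac12)$ are Nash equilibria. Under the classical replicator dynamic, $p$ is a hyperbolic saddle that attracts along its edge. Only one orbit leaves it, so at most one of the two connections exists. These features persist in all nearby games. In the generic ones, Theorem 4.2 supplies both connections.

## 5 Overlapping Basins

### 5.1 A common starting point for all equilibria

Theorem 4.2 uses a different trajectory of means for each destination. We now show that the initial mean can be the same for all of them. The idea is to start just upstream of a payoff tie, so that a small move can break the tie in any desired way.

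**Lemma 5.1** *Let $U$ be generic and let $\hat\mu$ be an interior state. Suppose that the actions in a non-empty set $J$ earn the same payoff at $\hat\mu$, and that action $o$ earns a different payoff. For every $\varepsilon>0$ there is a non-empty open set $O$ of interior states, within $\varepsilon$ of $\hat\mu$, with the following property.*

*For every $\mu\in O$ and every strict ranking of $J$, a move of total weight less than $\varepsilon$ leads from the initial position at $\mu$ to a calm position within $\varepsilon$ of $\hat\mu$. In that position the payoffs in $J$ have the given ranking, and they compare with the payoff of $o$ as they do at $\hat\mu$.*

**Proof.** For $j\in J$, let $d_j$ be whichever of $\pm(e_j-e_o)$ satisfies $d_j\cdot U\hat\mu>0$. The sign is the same for all $j$. Take $\delta>0$ small and put $\mu^\circ=\hat\mu-\delta\sum_jd_j$.

For $\mu$ near $\mu^\circ$ and $z\in\mathbb R^J_0$ with $|z_j|<\delta$, move weight $\delta+z_j$ in direction $d_j$ for each $j$. Lemma 3.1 applies and gives a calm position with state $\hat\mu+(\mu-\mu^\circ)\pm z$. By (G1), if $\mu$ is close enough to $\mu^\circ$, such a $z$ can be chosen to produce any strict ranking of $J$. ■

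**Theorem 5.2** *Let $U$ be generic.*

*(a) Suppose that there is an anti-equilibrium on $\partial\Delta$, as there must be if $U$ has no completely mixed equilibrium. Then some non-empty open set of states is contained in $\mathcal B(q)$ for every Nash equilibrium $q$.*

*(b) If $n\ge3$, some non-empty open set of states is contained in $\mathcal B(e_k)$ for every strict equilibrium $e_k$.*

**Proof.** (a) Let $p$ be an anti-equilibrium with support $S\neq\mathbf n$. By (G2), every action outside $S$ does strictly better against $p$ than those in $S$. In particular $p$ is not a Nash equilibrium. By (G1) there are finitely many Nash equilibria. For each of them, fix a gateway from $p$ as in Lemma 4.1.

By (G1) there is $v\in\mathbb R^{\mathbf n}_0$, positive outside $S$, with $\pi(v)$ constant on $S$. For small $\varepsilon$, apply Lemma 5.1 with $\hat\mu=p+\varepsilon v$, $J=S$ and any $o\notin S$. This gives an open set $O$.

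Fix $\mu\in O$ and a Nash equilibrium $q$. Let $w$ be its gateway, with losing set $L\subseteq S$, gaining set $G$ and best reply $k^*\in G$. Starting from $\mu$, we take three steps.

1. Break the tie so that $G\cap S$ ranks above $L$. The state is $p+O(\varepsilon)$, so $G\setminus S$ also ranks above $L$.
2. Move fresh agents from $L$ to $G$ so as to change the state by $w-p$. Enough are available, since $w_j>0$ for $j\in L$. The new state is $w+O(\varepsilon)$, so Lemma 3.1 applies.
3. Release the tie-breakers of step 1 and all agents who started outside $S$. Their total weight is $O(\varepsilon)$. Every other group is fresh or moved in step 2, and so is content near $w$. By Lemma 3.2 the released agents end on $k^*$.

The resulting position is calm. Its state is $w+O(\varepsilon)$ and has the same support as $w$. For small $\varepsilon$ it is therefore aligned with $q$, with the same sets $L$ and $G$. All agents on $L$ are fresh, so Proposition 3.3(a) gives $\mu\in\mathcal B(q)$. A single small $\varepsilon$ serves for all $q$.

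(b) By (a), we may assume that there is an interior anti-equilibrium $p$. All actions earn the same payoff at $p$. Given an action $i$, (G1) provides an interior $\hat\mu$ within $\varepsilon$ of $p$ at which $i$ is strictly worst and all other actions tie. Apply Lemma 5.1 with $o=i$ and $J=\mathbf n\setminus\{i\}$. From the resulting set $O$, any $k\ne i$ can be made the unique best reply. By Corollary 3.4, $O\subseteq\mathcal B(e_k)$ for every strict equilibrium with $k\ne i$.

If some vertex is not a strict equilibrium, take $i$ to be that action and we are done. Suppose then that all vertices are strict. We must choose $i$ so that $e_i$ can also be reached from $O$. Strictness gives $(e_k-e_j)\cdot U(e_k-e_j)>0$ for $j\ne k$, so moving agents from $j$ to $k$ increases $\pi_k-\pi_j$. By (G4), $U(e_k-e_j)$ has a unique largest coordinate, which is not the $j$-th.

*Case 1: for some distinct $i,j,k$, the largest coordinate of $U(e_k-e_j)$ is the $i$-th.* Use this $i$. Fix a small $\eta>0$, and then take $\varepsilon$ much smaller. Break the tie so that $k$ ranks above $j$, and move fresh agents of weight $\eta$ from $j$ to $k$. The state is now $p+\eta(e_k-e_j)+O(\varepsilon)$, where $i$ is the unique best reply by a margin of order $\eta$. Release the tie-breakers and apply Corollary 3.4.

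*Case 2: for all $j\neq k$, the largest coordinate of $U(e_k-e_j)$ is the $k$-th.* Exchanging $j$ and $k$ shows that the smallest is the $j$-th. Since $n\ge3$, we can choose distinct $i,j,k$. Fix a small $\eta'>0$, then $\eta$ much smaller, then $\varepsilon$ much smaller again. Make the same two moves as in Case 1 and release the tie-breakers. The position is calm and $j$ is now the unique worst action. Move fresh agents of weight $\eta'$ from $j$ to $i$. The state becomes $p+\eta'(e_i-e_j)+O(\eta)$, where $i$ is the unique best reply by a margin of order $\eta'$. Release all earlier movers and apply Corollary 3.4. ■

### 5.2 The hypotheses cannot be dropped

Part (b) fails for $n=2$. In a $2\times2$ coordination game, (2) shows that the mean always moves away from the mixed equilibrium.

Part (a) can fail without a boundary anti-equilibrium, even for $n=3$. Let

$$U=\begin{pmatrix}4&0&-4\\-1&2&-1\\-4&0&4\end{pmatrix}.$$

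Both $e_2$ and $q=(\frac12,0,\frac12)$ are Nash equilibria. Action 2 is strictly best against the first and strictly worst against the second. The differences of successive rows, $(-5,2,3)$ and $(-3,-2,5)$, are strictly increasing.

Suppose that $\pi_1\le\pi_2\le\pi_3$, with the payoffs not all equal. By (2), mass flows only towards higher actions, so $\pi_2-\pi_1$ and $\pi_3-\pi_2$ both increase strictly. This ordering therefore persists for ever, and likewise the reverse ordering. A trajectory converging to $e_2$ or $q$ can have neither ordering at any time. By continuity, action 2 is strictly best throughout in the first case and strictly worst throughout in the second. Hence $\mathcal B(e_2)\cap\mathcal B(q)=\emptyset$. The same argument applies to all nearby games.

## 6 Application: Pure Coordination Games

### 6.1 The exact basins

Let $U=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$, so that $\pi_i(y)=\lambda_iy_i$. No genericity is assumed. Let $x^*$ be the completely mixed equilibrium. Fix an action $k$ and call the other actions its *rivals*. For a rival $j$ and a set $B$ of rivals, put

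$$r_j=\frac{\lambda_j}{\lambda_j+\lambda_k},\qquad \phi(B)=1-\prod_{j\in B}r_j .$$

**Theorem 6.1** *An interior state $\mu$ belongs to $\mathcal B(e_k)$ if and only if $\mu\ne x^*$ and*

$$\mu(B)<\phi(B)\qquad\text{for every non-empty set }B\text{ of rivals}.\tag{7}$$

The function $\phi$ is non-decreasing and submodular, with $\phi(\emptyset)=0$. We use one standard property of such functions (Edmonds, 1970). If a non-negative $y\in\mathbb R^B$ satisfies $y(B')\le\phi(B')$ for all $B'\subseteq B$, then some $y'\ge y$ in $\mathbb R^B$ satisfies the same inequalities and has $y'(B)=\phi(B)$.

**Proof.** *Necessity.* Suppose that $\mu_t\to e_k$. A population with mean $x^*$ is stationary, so $\mu_t\ne x^*$ for all $t$. Condition (7) holds at $e_k$. If it fails at time zero, there is a last time at which it fails. The mean $y$ at that time satisfies all the inequalities weakly, with equality for some non-empty $B$.

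Put $f=\prod_{j\in B}r_j=1-y(B)$. For $j\in B$, and for a rival $i\notin B$,

$$y_j\ge\phi(B)-\phi(B\setminus\{j\})=\frac{\lambda_kf}{\lambda_j},\qquad y_i\le\phi(B\cup\{i\})-\phi(B)=\frac{\lambda_kf}{\lambda_i+\lambda_k}.$$

Also $y_k\le f$. So every action in $B$ earns at least $\lambda_kf$, and every action outside $B$ earns at most $\lambda_kf$. Since $y\ne x^*$, the payoffs are not all equal, and (2) gives

$$\frac{d}{dt}\mu_t(B)=\sum_{j\in B}\sum_{i\notin B}\omega_{ij}\,[\pi_j(y)-\pi_i(y)]>0.$$

Thus (7) fails slightly later as well, a contradiction.

*Sufficiency.* We eliminate the rivals one at a time. Call an action *surviving* if its share is positive. A round begins at a calm position whose state $\nu$ satisfies (7), and in which each menu contains only one surviving action. Let $j$ be a surviving rival with the lowest payoff among surviving rivals, and let $B$ be the set of the other surviving rivals. Assume for now that $j$ does not tie with a member of $B$.

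If $B$ is empty, (7) says that $\nu_k>r_j$, that is, $\pi_k(\nu)>\pi_j(\nu)$. Move everyone on $j$ to $k$.

If $B$ is non-empty, we seek amounts $z_l>0$, $l\in B$, such that, with $h=\nu_j-z(B)$,

$$0<h<\frac{\lambda_k\nu_k}{\lambda_j},\qquad (\nu+z)(B')<\phi(B')\quad\text{for all non-empty }B'\subseteq B.\tag{8}$$

Apply the property of $\phi$ to $y=(\nu_l)_{l\in B}$, and go part of the way from $y$ to $y'$. This meets the second condition in (8) with $z\ge0$, and with $z(B)$ equal to any prescribed number in $(0,\phi(B)-\nu(B))$. The first condition can be met at the same time provided that

$$\nu_j-\frac{\lambda_k\nu_k}{\lambda_j}<\phi(B)-\nu(B).$$

Since $\nu_j+\nu(B)=1-\nu_k$, this is equivalent to $\nu_k>r_j\prod_{l\in B}r_l$, which is (7) for $B\cup\{j\}$. The conditions (8) are open, so we may take every $z_l$ positive.

Now make two moves. First move weight $z_l$ from $j$ to each $l\in B$. After this, $\pi_j=\lambda_jh<\pi_k$. Then move the remaining weight $h$ from $j$ to $k$. Each move widens the payoff gaps that justify it, so Lemma 3.1 applies. Eliminated actions earn zero, so after each move every group's action is strictly best on its menu.

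By (8), the state at the end of the round satisfies (7), and the next round can begin. By avoiding finitely many hyperplanes in the choice of $z$, we also ensure that the surviving actions have distinct payoffs after each move. In particular there is no tie in any later round. After the last round all agents play $k$, and Proposition 3.3(a) applies.

It remains to allow a tie between $j$ and another rival in the first round. Choose the amounts in all rounds as above, and precede the first round by a move of small total weight $\varepsilon$. If some action earns more than $j$, move from $j$ to that action. Otherwise all rivals tie and, since $\mu\ne x^*$, action $k$ earns strictly less. In that case move from $k$ to each rival other than $j$. Either way we obtain a calm position in which $j$ is strictly the worst rival.

Carry out the planned moves with the remaining agents, reducing the first value of $h$ by $\varepsilon$ if necessary, and release the tie-breakers after each move. At every planned state after the initial one, the best reply is unique and all the required payoff inequalities are strict. Lemmas 3.1 and 3.2 therefore apply for small $\varepsilon$. After the final release all agents play $k$, as before. ■

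Two connections with other work deserve mention. Inequalities of the form (7) also describe reduced-form auctions (Border, 1991). And for diagonal $U$, equation (2) run backwards is a process of pairwise equalization. The states attainable by such processes were studied by Zylka (1985), and Lostaglio and Korzekwa (2022) give a general finite algorithm for computing them. The necessity half of Theorem 6.1 is a statement about these processes. Sufficiency requires in addition that the transfers be made by agents who all respond to the same cumulative payoffs.

### 6.2 The Lahkar–Seymour example

Section 9.2 of Lahkar and Seymour (2010) takes $\lambda=(1,2,15)$ and $\mu=(0.475,0.475,0.05)$. For $k=2$, the inequalities (7) read $0.475<\frac23$, $0.05<\frac2{17}$ and $0.525<\frac{12}{17}$. For $k=3$ they read $0.475<\frac{15}{16}$, $0.475<\frac{15}{17}$ and $0.95<\frac{135}{136}$. All six hold. For $k=1$, (7) requires $\mu_2<\frac13$, which fails. Thus $e_2$ and $e_3$ can be reached from this mean, and no population with this mean reaches $e_1$.

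### 6.3 Equally good conventions

Let $U$ be the identity matrix. Under the classical replicator dynamic, a convention prevails only if it starts as the most frequent, and so with a share above $1/n$. Condition (7) now reads $\mu(B)<1-2^{-|B|}$. This requires $\mu_k>2^{1-n}$ and, if the rivals have equal shares, nothing more.

**Corollary 6.2** *Let $U$ be the $n\times n$ identity matrix. All $n$ conventions can be reached from an interior state $\mu\ne x^*$ if and only if $\mu(A)>2^{|A|-n}$ for every non-empty proper subset $A$ of $\mathbf n$. The fraction of the simplex on which this fails is at most*

$$\sum_{a=1}^{n-1}\binom na\binom{n-1}a2^{-a(n-a)}=(1+o(1))\,n^22^{1-n}.\tag{9}$$

**Proof.** The first statement is Theorem 6.1 with $A=\mathbf n\setminus B$. If $\mu$ is uniformly distributed and $|A|=a$, then $\mu(A)$ is distributed as the $a$-th smallest of $n-1$ independent uniform variables on $[0,1]$. Hence $\Pr\{\mu(A)\le x\}\le\binom{n-1}ax^a$, and summing over $A$ gives the bound. The terms $a=1$ and $a=n-1$ add up to $n^22^{1-n}$. A term with $m=\min(a,n-a)\ge2$ is at most $n^{2m}2^{-m(n-m)}$, and these terms add up to $o(2^{-n})$. ■

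For $n=20$ the sum in (9) is less than $0.001$.

## 7 Discussion and Conclusion

Observed frequencies restrict the outcome of reinforcement learning far less than the classical replicator dynamic suggests. In a generic game, knowing where a population came from places no restriction on which Nash equilibrium it can reach. With three or more actions, even exact knowledge of the current mean may exclude no strict equilibrium. In pure coordination games, the inequalities (7) describe precisely which conventions are excluded.

These are statements about what is possible. The populations we construct are very heterogeneous, with most agents close to pure strategies, and we do not claim that they are typical. Convergence to a mixed equilibrium may also require an exact choice of distribution.

Convergence to a strict equilibrium $e_k$, however, is robust. For small $\delta$, action $k$ is the unique best reply on the set $\{y:y_k>1-\delta\}$. By (2), a mean that enters this set stays there, and by (1) it converges to $e_k$. Entry by a given time persists under small weak perturbations of $P_0$. In particular, we may replace $P_0$ by its conditional means on a fine finite partition, which leaves the overall mean unchanged. Finitely many types of agent therefore suffice in Theorems 5.2(b) and 6.1.

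We have not computed $\mathcal B(q)$ for general games. Nor do we know whether Theorem 5.2(b) extends from strict equilibria to all evolutionarily stable states when the only anti-equilibrium is interior.

## A Appendix: Proof of Proposition 3.3

In case (a), put $p=\mu$ and shift time so that the given position occupies an interval $[t_0,0]$. Since it is calm, we may prolong it if necessary so that $t_0<0$. Put $I=[t_0,\infty)$. In case (b), put $I=\mathbb R$. In both cases $S$ and $T$ are the supports of $p$ and $q$. The *end values* of a path on $I$ are its value at $t_0$, or its limit at $-\infty$, and its limit at $+\infty$.

We build a history on $I$ with end values $p$ and $q$, and then deform it into a solution of (1) with the same end values. The letter $K$ denotes constants that depend only on the game, this history and the exponents $\kappa,\rho$ fixed below.

### A.1 A complete history

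**The final approach.** If $q$ is pure and the state at time zero is already $q$, the history continues for ever with no switches. Otherwise, suppose that at time zero we have a calm position whose state $w$ is aligned with $q$, with all agents on $L$ fresh.

Choose $f_{jk}>0$, for $(j,k)\in L\times G$, such that $q-w=\sum f_{jk}(e_k-e_j)$. Let $s$ be smooth and non-decreasing, equal to zero on $[0,W]$ and to $1-e^{-t}$ for large $t$. Prescribe

$$\nu(t)=w+s(t)(q-w),\qquad \dot c=U\nu(t)\qquad(t\ge0).$$

Each $k\in G$ is a best reply to $q$, so $D=c_k-c_j$ has positive derivative for all $t\ge0$. For each $(j,k)\in L\times G$, form a *late group* from the fresh agents on $j$, and offer it $k$ as follows.

- If $j\notin T$, give the group weight $f_{jk}$ and define its threshold by (4). For large $t$ we have $\dot D=\beta+\beta'e^{-t}$, where $\beta>0$ by quasi-strictness. The density at $D(t)$ is $e^{-t}/\dot D(t)$. It and its derivatives with respect to $D$ are $O(e^{-t})$, and so decay exponentially in $D$.
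- If $j\in T$, give the group weight $(1+\eta)f_{jk}$ and require $\Pr\{\theta\le D(t)\}=s(t)/(1+\eta)$. Here $\eta>0$ is so small that some fresh agents remain on $j$. For large $t$, $D$ is an affine function of $e^{-t}$, so $s$ is an affine function of $D$. The requirement therefore extends to a distribution with a smooth, compactly supported density.

For large $W$ the past is unchanged. Every other group plays an action in $T$. It is content at $w$ and at $q$, hence on the segment between them, and so it never switches. The prescribed path therefore solves (3). This gives the history in case (a).

In case (b), start at time zero with $c(0)=0$, with all agents fresh, and with the gateway $w$ as the state. Construct the approach to $q$, which uses agents on $L$. In the game $-U$, the state $w$ is aligned with $p$, with the roles of $L$ and $G$ exchanged. Construct the approach to $p$ in that game, which uses agents on $G$, and reverse its time.

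Along the combined path, $c_k-c_j$ is increasing on all of $\mathbb R$ for $(j,k)\in L\times G$. So the groups used for $t\ge0$ do not switch when $t\le0$, and vice versa. The combined path solves (3). The groups that remain fresh play actions in $S\cap T$.

**Filling the menus.** We now offer all missing actions without changing the history. For $k\in T$, every difference $c_l-c_k$ is bounded above on $t\ge0$, since $k$ is a best reply to $q$ and $\nu(t)-q$ is integrable. In case (a) every menu contains some $k\in T$. We offer the missing actions relative to it, with large bounded thresholds.

In case (b), $c_l-c_j$ is likewise bounded above on $t\le0$ for $j\in S$. A late group has a menu $\{j,k\}$ with $j\in S$, $k\in T$ and $b_k-b_j$ bounded above. An action offered relative to $k$ with a large bounded threshold is thus beaten by $k$ for $t\ge0$, and by $j$ for $t\le0$. The groups used for $t\le0$ are treated symmetrically, and the fresh groups by taking $j=k$.

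**Properties of the history.** Denote the result by $(\bar c,\bar\nu)$, and call every group that is not late *early*. Let $(u_a,v_a)$ be the end values of $F_a(\bar c(t))$. Then the following hold.

- **(H1)** The path $\bar\nu$ is smooth, has end values $p$ and $q$, and satisfies $\dot{\bar\nu}=O(e^{-|t|})$.
- **(H2)** $F_a(\bar c(t))$ is a vertex for all $t\ge0$ if $a$ is early, and for all $t\le0$ if $a$ is late.
- **(H3)** The pairs $(u_a,v_a)$ span $\{(u,v)\in\mathbb R^S\times\mathbb R^T:\sum u_i=\sum v_i\}$.

Only (H3) needs an argument. Each $e_i$ with $i\in S$ occurs as some $u_a$. It therefore suffices to show that the span contains $\{0\}\times\mathbb R^T_0$, which is trivial if $q$ is pure. Otherwise the agents left fresh give the pairs $(e_j,e_j)$ for $j\in L\cap T$. Together with the late groups, they yield $(e_j,e_k)$ for all $(j,k)\in L\times G$. Taking differences gives $(0,e_k-e_{k'})$ for $k,k'\in G$, and $(0,e_k-e_j)$ for $k\in G$, $j\in L\cap T$. These suffice because $T\subseteq L\cup G$.

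### A.2 Logit approximation

For $R>0$ put

$$F_a^R(c)=\mathbb E\,\sigma\big(R(b+c)\big),$$

where $b$ is the bias vector of group $a$. Both $F_a$ and $F_a^R$ are invariant under adding multiples of $\mathbf 1$ to $c$. They are the gradients of $\mathbb E\max_i(b_i+c_i)$ and $R^{-1}\mathbb E\ln\sum_ie^{R(b_i+c_i)}$ respectively. For $H:\mathbb R^n\to\mathbb R^n$, define

$$[H]_m=\sup\Big\{e^{\kappa(\max_lc_l-c_i)}\,|\partial^\gamma H_i(c)|:\ c\in\mathbb R^n,\ i\in\mathbf n,\ |\gamma|\le m\Big\}.$$

**Lemma A.1** *For sufficiently small $\kappa>0$, each $F_a$ is $C^3$ with $[F_a]_3<\infty$, and $[F_a^R-F_a]_2\le K/R$ for large $R$.*

**Proof.** The $n-1$ independent thresholds of a group are linear coordinates for $b$ modulo $\mathbf 1$. The projection of $b$ onto $\mathbb R^{\mathbf n}_0$ therefore has a smooth density $\psi$, whose derivatives up to order three decay exponentially. For $c\in\mathbb R^{\mathbf n}_0$,

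$$F_{a,i}(c)=\int_{\{y\in\mathbb R^{\mathbf n}_0:\ y_i=\max_ly_l\}}\psi(y-c)\,dy.$$

On the region of integration, $2|y-c|\ge\max_lc_l-c_i$. Differentiating under the integral gives the first claim. The same formula, restricted to a smaller menu, gives the differentiability used in section 3.

If $\zeta$ has independent standard Gumbel coordinates, then $F^R_a(c)=\mathbb E\,F_a(c+\zeta/R)$. The mean value theorem gives

$$[F_a^R-F_a]_2\le KR^{-1}[F_a]_3\,\mathbb E\big(|\zeta|e^{2\kappa|\zeta|/R}\big),$$

and the expectation is bounded for large $R$. ■

Fix such a $\kappa$. For $\rho>0$, let $Z$ be the Banach space of $C^1$ paths $z:I\to\mathbb R^n$ with

$$\|z\|=|z(0)|+\sup_{t\in I}e^{\rho|t|}|\dot z(t)|<\infty.$$

Such paths are bounded and have end values. For scalar paths, the same norm satisfies $\|fg\|\le K\|f\|\|g\|$.

**Lemma A.2** *The following holds for all sufficiently small $\rho>0$. If $H$ is a gradient field invariant under adding multiples of $\mathbf 1$, and $\|z\|\le1$, then*

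$$\|\partial^\gamma H(\bar c+z)\|\le K[H]_{|\gamma|+1}\qquad(|\gamma|\le2),\tag{10}$$

*whenever the right-hand side is finite. Moreover, if $[H]_1<\infty$, the end values of $H(\bar c+z)$ lie in $\mathbb R^S$ and $\mathbb R^T$ respectively.*

**Proof.** Consider $t\ge0$. By (H1), for $\rho\le 1$ the derivative of $\bar c+z$ is $Uq+O(e^{-\rho t})$. The vector $Uq$ is a multiple of $\mathbf 1$ plus a combination of the $e_l$ with $l\notin T$. Differentiation in the direction $\mathbf 1$ gives zero.

For $l\notin T$, the gradient property gives $\partial_l\partial^\gamma H_i=\partial_i\partial^\gamma H_l$. By quasi-strictness, the $l$-th coordinate of $\bar c+z$ falls behind the largest coordinate at a positive linear rate. So this derivative is at most $K[H]_{|\gamma|+1}e^{-\rho t}$ for small $\rho$, and also $H_l(\bar c+z)\to0$. The chain rule now gives the required bound for $t\ge0$.

In case (b), the same argument with $p$ and $S$ applies for $t\le0$. In case (a), the remaining interval is compact and $S=\mathbf n$. ■

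By (10), the product inequality and Taylor's formula in integral form, for $z,z'$ in the unit ball of $Z$,

$$\begin{aligned}
\|H(\bar c+z)-H(\bar c+z')\|&\le K[H]_2\,\|z-z'\|,\\
\|H(\bar c+z)-H(\bar c+z')-DH(\bar c)(z-z')\|&\le K[H]_3\,(\|z\|+\|z'\|)\,\|z-z'\|.
\end{aligned}\tag{11}$$

### A.3 The correction

Let $Y\subset Z$ be the closed subspace of paths with values in $\mathbb R^{\mathbf n}_0$ whose end values lie in $\mathbb R^S$ and $\mathbb R^T$. Let $X\subset Y$ consist of the paths whose end values are both zero.

We adjust three things: the path of means by $m\in X$, the biases of the early and late groups by $h^-,h^+\in\mathbb R^n$, and the weights by numbers $\beta_a$ summing to zero. Write $h_a=h^-$ for early groups and $h_a=h^+$ for late groups. Define

$$\mathcal N_R(m,h^\pm,\beta)(t)=\bar\nu(t)+m(t)-\sum_a(\alpha_a+\beta_a)\,F_a^R\Big(\bar c(t)+h_a+\int_0^tUm\Big).\tag{12}$$

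The map $(m,h)\mapsto h+\int_0^tUm$ is bounded from $X\times\mathbb R^n$ to $Z$. By Lemma A.2, $\mathcal N_R$ maps a small ball about the origin into $Y$.

Let $\Lambda^-(t)$ and $\Lambda^+(t)$ be the sums of $\alpha_aDF_a(\bar c(t))$ over the early and the late groups respectively. Replacing $F_a^R$ by $F_a$ in (12) and linearizing at the origin gives a bounded operator into $Y$:

$$\mathcal A(m,h^\pm,\beta)=m-\sum_\pm\Lambda^\pm(t)\Big(h^\pm+\int_0^tUm\Big)-\sum_a\beta_aF_a(\bar c).$$

Since $(\bar c,\bar\nu)$ solves (3), Lemma A.1 together with (10) and (11) gives, for small $r$ and large $R$,

$$\|\mathcal N_R(0)\|\le K/R,\qquad \operatorname{Lip}(\mathcal N_R-\mathcal A)\le K(r+1/R)\ \text{ on the ball of radius }r.\tag{13}$$

By (10), $\dot\Lambda^\pm=O(e^{-\rho|t|})$, so these matrices have limits at the infinite ends of $I$. We fix a small $\rho$ such that $-\rho$ is not the real part of an eigenvalue of $U\Lambda^+(\infty)$. In case (b) we also require that $\rho$ is not the real part of an eigenvalue of $U\Lambda^-(-\infty)$.

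**Lemma A.3** *The operator $\mathcal A$ is onto $Y$.*

**Proof.** Let $y\in Y$. By (H3) we can choose the $\beta_a$ so that $g=y+\sum_a\beta_aF_a(\bar c)$ has zero end values. Summing coordinates shows that $\sum_a\beta_a=0$. Thus $g\in X$, and in particular $g=O(e^{-\rho|t|})$.

The derivative $DF_a$ vanishes wherever $F_a$ is a vertex, since each coordinate is then at an extremum. By (H2), therefore, $\Lambda^-=0$ for $t\ge0$ and $\Lambda^+=0$ for $t\le0$. The problem splits into two independent equations,

$$\dot z^\pm=U\big(\Lambda^\pm(t)z^\pm+g(t)\big)\qquad(t\in I,\ \pm t\ge0),\tag{14}$$

neither of which has a prescribed value at $t=0$.

We use a standard fact (Coppel, 1978). If a continuous matrix function $M(t)$ converges as $t\to\infty$ to a matrix with no eigenvalue on the imaginary axis, then $\dot\xi=M(t)\xi+f(t)$ has a bounded solution on $[0,\infty)$ for every bounded continuous $f$. Applied to $\xi=e^{\rho t}z^+$, this gives a solution $z^+=O(e^{-\rho t})$ of (14). In case (b), time reversal gives $z^-=O(e^{-\rho|t|})$. In case (a), take the solution with $z^-(t_0)=0$.

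Put $m=\Lambda^\pm z^\pm+g$ for $\pm t\ge0$, and $h^\pm=z^\pm(0)$. The matrices $\Lambda^\pm$ and their derivatives vanish at zero, so $m$ is $C^1$. It takes values in $\mathbb R^{\mathbf n}_0$, its end values are zero, and $\dot m=O(e^{-\rho|t|})$. Hence $m\in X$. By (14), $z^\pm=h^\pm+\int_0^tUm$ on the respective half of $I$. It follows that $\mathcal A(m,h^\pm,\beta)=y$. ■

We now apply the theorem of Graves (1950) in the following form. If $\mathcal A$ is a bounded linear surjection between Banach spaces, there is $\delta>0$ with this property: a map $\mathcal N$ on a closed ball of radius $r$ about the origin has a zero whenever $\|\mathcal N(0)\|\le\delta r$ and $\operatorname{Lip}(\mathcal N-\mathcal A)\le\delta$.

Choose $r$ small and then $R$ large. By (13), $\mathcal N_R$ has a zero $(m,h^\pm,\beta)$ with all $\alpha_a+\beta_a>0$. Put $c(t)=\bar c(t)+\int_0^tUm$. Then

$$\dot c=U(\bar\nu+m),\qquad \bar\nu+m=\sum_a(\alpha_a+\beta_a)F_a^R(c+h_a).\tag{15}$$

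Let $t_*=t_0$ in case (a) and $t_*=0$ in case (b). Let $P_0$ be the mixture, with weights $\alpha_a+\beta_a$, of the distributions of $\sigma\big(R(b+h_a+c(t_*))\big)$, where $b$ is the bias vector of group $a$. This measure is concentrated on the interior of $\Delta$. By (15),

$$C(t)=R\,[c(t_*+t/R)-c(t_*)]$$

solves (1) for $P_0$, with mean $\mu_t=(\bar\nu+m)(t_*+t/R)$. Since $m$ has zero end values, $\mu_t\to q$ as $t\to\infty$. For the same reason, $\mu_0=\mu$ in case (a), and $\mu_t\to p$ as $t\to-\infty$ in case (b). This proves Proposition 3.3. ■
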